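\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\begin{document}

\title{Complementary or additive: a dichotomy for semialgebraic cooperation rules, minimal winning coalitions, and power indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A cooperation rule says how the characteristics of players merge into that of a coalition, and how strong the result is. A coalition wins if it is stronger than its complement or, in the threshold version, if its strength reaches a quota. Addition gives the weighted majority games, which can have exponentially many minimal winning coalitions (MWCs) and whose power indices are hard to compute. Cao and Yang showed that the coordinatewise maximum in the plane gives few MWCs and easy power indices.

We prove that a large class of rules admits no third behaviour. Fix a commutative and associative rule on a set $X\subseteq\R^d$ under which recruiting never weakens a coalition. Assume that it is semialgebraic, i.e.\ described by finitely many integer polynomial inequalities, and let players take any characteristic in $X$. If there is a number $h$ such that a further copy of a player is always useless to a coalition that already has $h$ copies, then the number of MWCs is polynomial, and the Shapley-Shubik, Penrose-Banzhaf, Holler-Packel and Deegan-Packel indices are computable in polynomial time. If there is no such number, then the rule simulates every weighted majority game, it produces games with $\Omega(2^n/\sqrt n)$ MWCs on $n$ players, and each of the four indices is \#P-hard. Inputs are real algebraic numbers; for continuous rules on the nonnegative orthant, rational inputs suffice for hardness. In particular, the games of Cao and Yang are tractable in every fixed dimension.
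\end{abstract}

\section{Introduction}

What a group can do depends on who its members are and on how their abilities combine. Votes are added, and most of the theory of voting power starts from this fact. Addition makes the theory computationally difficult. A weighted majority game (WMG) has a short description, but it may have exponentially many minimal winning coalitions, and computing the power of one of its players is \#P-hard.

Cao and Yang \cite{cy} observed that skills often combine differently. Each task goes to the member who does it best, so the relevant operation is the maximum. They called this \emph{complementary} cooperation and proposed it as a second basic rule, alongside \emph{additive} cooperation. For two tasks they proved that the difficulties above disappear: there are at most $n+1$ minimal winning coalitions, and the four main power indices can be computed efficiently. They asked about more tasks, about threshold versions, and about other ways to cooperate.

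Behind these questions lies a general one. \emph{Which cooperation rules make power easy to measure?} We answer it for all monotone, commutative and associative semialgebraic rules. The distinction between additive and complementary cooperation turns out to be exhaustive, and the side on which a rule falls is determined by cloning a single player.

\subsection{Between the sum and the maximum}

Many rules are neither a sum nor a maximum. A gymnastics team counts its three best scores. A medley relay team assigns four strokes to four different swimmers. Two laboratories that succeed independently with probabilities $x$ and $y$ succeed together with probability $x+y-xy$. Pooled funds may be capped, as in $\min\{1,x+y\}$. The rule $(x^{100}+y^{100})^{1/100}$ is numerically very close to the maximum.

In the first two examples, copies of one athlete stop being useful after a fixed number of them. In the last three there is no such number: with a suitable player, the thousandth copy still helps. We shall see that this alone makes the first two rules easy and the last three hard.

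\subsection{Model description and basic notations}

\begin{definition}
A \emph{cooperation rule} consists of a set $X$ of \emph{states}, a commutative and associative operation $\oplus$ on $X$ with a neutral element $o$, and a \emph{strength} function $q:X\to\R$ such that $q(x\oplus y)\ge q(x)$ for all $x,y\in X$. The rule is \emph{semialgebraic} if $X\subseteq\R^d$, and $X$ and the graphs of $\oplus$ and $q$ are finite Boolean combinations of polynomial inequalities with integer coefficients.
\end{definition}

Continuity is not required. Formulas built from arithmetic, roots, maxima, sorting and case distinctions are all semialgebraic. For an integer $m\ge0$, we write $mx$ for the $\oplus$-sum of $m$ copies of $x$.

An \emph{instance} has players $N=\{1,\dots,n\}$ with \emph{characteristics} $p_1,\dots,p_n\in X$. For a coalition $C\subseteq N$, put
\[
p(C)=\bigoplus_{j\in C}p_j,\qquad q(C)=q(p(C)),\qquad C^-=N\setminus C .
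\]
In the \emph{majority game}, $C$ wins iff $q(C)>q(C^-)$. In a \emph{threshold game}, a number $\theta>q(o)$ is also given, and $C$ wins iff $q(C)\ge\theta$. A player $j$ is \emph{decisive} in a winning coalition $C$ if $C\setminus\{j\}$ loses. A winning coalition all of whose members are decisive is a \emph{minimal winning coalition} (MWC).

Addition on $\R_+=[0,\infty)$ with $q(x)=x$ gives the WMGs. The coordinatewise maximum on $\R_+^d$, with $q$ the sum of the coordinates, gives the complementary weighted multiple majority game (C-WMMG) of \cite{cy} and its threshold variant (TC-WMMG).

\begin{definition}
A rule is of \emph{complementary type} if there is an integer $h\ge1$ such that
\begin{equation}\label{clone}
q\big(z\oplus(h+1)x\big)=q(z\oplus hx)\qquad\text{for all }x,z\in X .
\end{equation}
Otherwise it is of \emph{additive type}.
\end{definition}

\subsection{Power indices and their computation}

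Let $\mathcal{WC}(j)$ be the set of winning coalitions in which $j$ is decisive, and let $\mathcal{MWC}(j)$ be the set of MWCs containing $j$. We use the Shapley-Shubik \cite{ss}, Penrose-Banzhaf \cite{pen,ban}, Holler-Packel \cite{hp} and Deegan-Packel \cite{dp} indices in the same form as \cite{cy}:
\begin{align*}
ss_j&=\sum_{C\in\mathcal{WC}(j)}\frac{(|C|-1)!\,(n-|C|)!}{n!},& pb_j&=\frac{|\mathcal{WC}(j)|}{2^{n-1}},\\
hp_j&=|\mathcal{MWC}(j)|,& dp_j&=\sum_{C\in\mathcal{MWC}(j)}\frac1{|C|}.
\end{align*}

In every complexity statement the rule is fixed and the instance is the input, so exponents may depend on the rule. A semialgebraic set need not have rational points. We therefore allow real algebraic input numbers, each given by the coefficient list of an integer polynomial and a rational isolating interval. Time means bit complexity, and hardness refers to polynomial-time Turing reductions.

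\subsection{Contribution and organization of this paper}

The following holds for every semialgebraic rule, both for majority games and for threshold games (Theorems \ref{t1} and \ref{t2}).

(i) If the rule is of complementary type, there is a constant $b$ such that every game has at most $(n+1)^{2b}$ MWCs. The MWCs and all four indices can be computed in polynomial time.

Condition (\ref{clone}) speaks only of identical players. The main step is to deduce a statement about arbitrary players: every coalition has at most $b$ members who can replace it completely. This step fails for some rules that are not semialgebraic (Example \ref{ex1}).

(ii) If the rule is of additive type, it simulates every WMG with two extra players, and it produces games with $\Omega(2^n/\sqrt n)$ MWCs. Each of the four indices is \#P-hard. Here characteristics may be chosen anywhere in $X$. If $X=\R_+^d$ and the rule is continuous, hardness holds with rational inputs.

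Hardness is the most difficult part, because the obvious simulation of a WMG can need exponentially many digits. We show that every semialgebraic rule of additive type has a small piece on which $\oplus$ agrees with vector addition up to second order, and on which $q$ can detect a half-space. We then locate such a piece in polynomial time.

(iii) By (i), C-WMMG and TC-WMMG are tractable in every fixed dimension. The first was left open in \cite{cy} for $d\ge3$; for the second, tractability of $ss$ and $pb$ was conjectured there. The same holds for teams with a fixed number of roles in which each player fills at most one role. Among continuous semialgebraic rules on $\R_+$ with $q(x)=x$, the maximum is the only one of complementary type, so all the others are hard.

Section \ref{s2} reviews related work, and Section \ref{s3} collects tools. Section \ref{s4} treats the MWCs, Section \ref{s5} the power indices, and Section \ref{s6} the applications. Section \ref{s7} lists open problems. The algorithms are given in Appendices \ref{aA} and \ref{aB}.

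\section{Literature Review}\label{s2}

For simple games in general, see Taylor and Zwicker \cite{tz}. Hardness of power indices in WMGs was established by Prasad and Kelly \cite{pk}, Deng and Papadimitriou \cite{dpa}, and Matsui and Matsui \cite{mm}. The work closest to ours is that of Cao and Yang \cite{cy}. Our Lemma \ref{lmwc} extends their description of an MWC by its busy and blocking players. For their two-dimensional rule, their bounds are much sharper than our general ones.

Bhagat et al.\ \cite{bkmw} compute the Shapley value by dynamic programming whenever the value of a coalition is produced by an algorithm with few states. They also treat the sum of the $k$ best weights. Appendix \ref{aA} uses a dynamic program of this kind. Cabello and Chan \cite{cc} compute Shapley values of geometric games such as the bounding box game. These results give sufficient conditions for tractability. Standke and Kimelfeld \cite{sk} obtain exact tractability frontiers for the Shapley value of database queries. They fix an aggregate, such as the maximum or the average, and classify the queries. Here it is the aggregation rule that is classified.

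Continuous associative operations on intervals were described by Mostert and Shields \cite{ms}. Definably compact semigroups in o-minimal structures have been studied by Magalh\~aes \cite{mag}. Our constant $b$ is a form of \emph{breadth}. The link between breadth and VC dimension for idempotent operations is known, see Aschenbrenner et al.\ \cite{adhms}. Breadth also appears in the work of Lee and Santha \cite{ls} on the quantum query complexity of finite monoids. Extracting a group law from a relation that meets a grid in many points is an idea of Elekes and Szab\'o \cite{es}, and Spink \cite{sp} studies long progressions in definable subsets of groups. Lemma \ref{lgrid} is in this spirit, but it is proved directly.

\section{Tools and Reduced Rules}\label{s3}

Auxiliary semialgebraic sets may have real coefficients. A set has \emph{complexity} at most $D$ if it is a Boolean combination of at most $D$ polynomial inequalities of degree at most $D$. The complexity of a map is that of its graph. We use the following standard facts about semialgebraic sets and maps; see \cite{bcr,vdd} for (F1)--(F4) and \cite[Chapters 11--13]{bpr} for (F5) and (F6).

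\begin{itemize}
\item[(F1)] A first-order formula applied to semialgebraic sets defines a semialgebraic set. Its complexity is bounded in terms of the formula and the given complexities, and integer coefficients are preserved. An equivalence relation defined over the integers has a map, defined over the integers, that selects one representative of each class.
\item[(F2)] Boundedly many sets of bounded complexity have a common cylindrical decomposition into boundedly many connected cells of bounded complexity. A coordinate projection maps an $e$-dimensional cell homeomorphically onto an open subset of $\R^e$. The dimension of a cell is that of its projection to any initial block of coordinates plus that of any nonempty fibre. Maps do not increase dimension.
\item[(F3)] A map on a subset of $\R^e$ is defined and $C^2$ near each point of its domain outside a set of dimension less than $e$. The boundary of a subset of $\R^e$ has dimension less than $e$, and it is a $C^2$ hypersurface near each of its points outside a set of dimension less than $e-1$. A set of dimension less than $e-1$ does not disconnect a connected open subset of $\R^e$.
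\item[(F4)] For every semialgebraic family $(A_y)$ there is a constant $V$ such that, for any points $x_1,\dots,x_m$, there are at most $(m+1)^V$ different sets $\{i:x_i\in A_y\}$.
\item[(F5)] For a fixed set or map defined over the integers, membership and evaluation at real algebraic points take polynomial time.
\item[(F6)] Given an integer polynomial of bounded degree in $\nu$ variables that has a real zero, a real algebraic zero can be computed in time $2^{O(\nu)}$ times a polynomial in the input length.
\end{itemize}

Write $x\approx y$ if $q(x\oplus z)=q(y\oplus z)$ for all $z\in X$. A rule is \emph{reduced} if $x\approx y$ implies $x=y$. Write $x\preceq y$ if $y=x\oplus u$ for some $u\in X$. Clearly $x\preceq y$ implies $q(z\oplus x)\le q(z\oplus y)$ for all $z$. The next lemma is the usual Myhill-Nerode construction.

\begin{lemma}\label{lred}
For every semialgebraic rule on $X$ there are a reduced semialgebraic rule of the same type on a set $X'\subseteq X$, and a polynomial-time map $\rho:X\to X'$ fixing $X'$, such that the instances $(p_j)$ and $(\rho(p_j))$ give every coalition the same strength. In a reduced rule, $\preceq$ is a partial order.
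\end{lemma}
\begin{proof}
The relation $\approx$ is compatible with $\oplus$ and $q$, and it is semialgebraic by (F1). Let $\rho$ select representatives. Take $X'=\rho(X)$, with operation $\rho(x\oplus y)$, neutral element $\rho(o)$ and strength $q$. This is a copy of the quotient $X/{\approx}$, and $\rho$ is computable by (F5). Finally, $x\preceq y\preceq x$ implies $x\approx y$.\qed
\end{proof}

We may therefore assume that the rule is reduced, and we do so in Sections \ref{s4} and \ref{s5} and in the appendices, except in the examples and in the statements about continuous rules. Condition (\ref{clone}) then reads $(h+1)x=hx$.

\section{Structure of the Set of MWCs}\label{s4}

\subsection{Rules of complementary type}

We begin with an example showing that the condition on clones is not enough by itself.

\begin{example}\label{ex1}
Let $X$ consist of the finite sets of integers, let $\oplus$ be union, and let $q$ be cardinality. Then (\ref{clone}) holds with $h=1$. Yet distinct singletons play ordinary majority voting, which has exponentially many MWCs.
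\end{example}

\begin{lemma}\label{lbreadth}
For every semialgebraic rule of complementary type there is a constant $b$ such that each coalition $C$ of each instance has a subset $K$ with $|K|\le b$ and $p(K)=p(C)$.
\end{lemma}
\begin{proof}
For $c\ge1$, call a coalition $I$ \emph{$c$-free} if
\[
p(I\setminus\{i\})\oplus c\,p_i\ne p(I\setminus\{i\})\oplus(c-1)p_i\qquad\text{for all }i\in I .
\]
Let $b_c$ be the supremum of the sizes of $c$-free coalitions over all instances. Since $(h+1)x=hx$, we have $b_{h+1}=0$. We show that $b_c$ is finite whenever $b_{c+1}$ is.

Let $I$ be $c$-free. For $S\subseteq I$, put
\[
G(S)=\{i\in I:\ p(S)\oplus c\,p_i=p(S)\oplus(c-1)p_i\},\qquad J(S)=S\setminus G(S).
\]
An equality of states survives when the same state is added to both sides. This has two consequences.

First, $G(S)\subseteq S$. Indeed, if $i\in G(S)\setminus S$, then adding $p(I\setminus(S\cup\{i\}))$ contradicts the $c$-freeness of $I$.

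Second, $J=J(S)$ is $(c+1)$-free. Otherwise some $i\in J$ satisfies $p(J)\oplus c\,p_i=p(J)\oplus(c-1)p_i$, and adding $p(S\setminus J)$ gives $i\in G(S)$.

Thus $S=G(S)\cup J(S)$ with $|J(S)|\le b_{c+1}$. Apply (F4) to the family $A_y=\{x\in X:y\oplus cx=y\oplus(c-1)x\}$. It shows that there are at most $(|I|+1)^V$ different sets $G(S)$, where $V$ depends only on $c$ and the rule. Counting the subsets of $I$ gives
\[
2^{|I|}\le(|I|+1)^{V+b_{c+1}},
\]
so $|I|$ is bounded.

By downward induction, $b=b_1$ is finite. An inclusion-minimal $K\subseteq C$ with $p(K)=p(C)$ is $1$-free, so it has at most $b$ members.\qed
\end{proof}

We call such a $K$ a \emph{line-up} of $C$. An MWC can be much larger than its line-up, because it has to keep certain players away from its opponent. Those players are easy to identify.

\begin{lemma}\label{lmwc}
Let $C$ be an MWC, and let $K$ and $K'$ be line-ups of $C$ and $C^-$. In a threshold game, $C=K$. In the majority game,
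\begin{equation}\label{block}
C=K\cup\{j\in N:\ q(K'\cup\{j\})\ge q(K)\}.
\end{equation}
\end{lemma}
\begin{proof}
In a threshold game $K$ wins, so $C=K$. Consider the majority game. If $j\in C\setminus K$, then $q(C\setminus\{j\})=q(K)$, because $K\subseteq C\setminus\{j\}\subseteq C$. As $C\setminus\{j\}$ loses, we get $q(K)\le q(C^-\cup\{j\})=q(K'\cup\{j\})$. If $j\in C^-$, then $q(K'\cup\{j\})\le q(C^-)<q(C)=q(K)$.\qed
\end{proof}

\subsection{Rules of additive type}

\begin{lemma}\label{lembed}
Let the rule be of additive type. Take a WMG with nonnegative integer weights $w_j$ of total $T$ and an integer quota $t$ with $1\le t\le T$. Add two players, the \emph{captains}, of weights $T+1-t$ and $t$, and change the quota to $T+1$. The resulting WMG is both the majority game and a threshold game of some instance of the rule.
\end{lemma}
\begin{proof}
There are $a,z\in X$ with $q(z\oplus Ta)<q(z\oplus(T+1)a)$. Let $\theta$ be the larger value. Give player $j$ the characteristic $w_ja$, and give the captains $z\oplus(T+1-t)a$ and $z\oplus ta$.

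A coalition of weight $w$ with exactly one captain has state $z\oplus wa$. With both captains, its weight is at least $T+1$ and its state is $\succeq z\oplus(T+1)a$. With neither, its weight is at most $T$ and its state is $\preceq z\oplus Ta$. So $q(C)\ge\theta$ iff $C$ has weight at least $T+1$. The total weight is $2T+1$, so exactly one of $C$ and $C^-$ has this property. Hence the majority game is the same game.\qed
\end{proof}

A set of original players wins together with the first captain alone iff it wins the original WMG. This is the sense in which the rule \emph{simulates} every WMG.

\subsection{Summary result}

\begin{theorem}\label{t1}
Fix a semialgebraic rule. The following holds for majority games and for threshold games.

(a) If the rule is of complementary type, there is a constant $b$ such that every game with $n$ players has at most $(n+1)^{2b}$ MWCs.

(b) If the rule is of additive type, it simulates every WMG, and the largest number of MWCs in its games with $n$ players is $\Theta(2^n/\sqrt n)$.
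\end{theorem}
\begin{proof}
(a) By Lemmas \ref{lbreadth} and \ref{lmwc}, an MWC is determined by two sets of size at most $b$.

(b) Apply Lemma \ref{lembed} to $T=n-2$ unit weights and $t=\lceil T/2\rceil$. The first captain forms an MWC with any $t$ original players. The upper bound is Sperner's theorem.\qed
\end{proof}

\section{Complexity of the Power Indices}\label{s5}

Lemma \ref{lembed} does not prove hardness, as the next example shows.

\begin{example}
Let $X=\{1\}\cup[2,\infty)$, let $\oplus$ be multiplication, and let $q(x)=x$. The characteristics used in Lemma \ref{lembed} are at least $2^{w_j}$, so their length is exponential in the length of $w_j$. Restricting to small weights does not help, since WMGs with small weights are easy.
\end{example}

We shall instead store the weights in tiny differences between almost identical players.

\subsection{A hard family of games}

Call an integer vector $s=(s_1,\dots,s_{2k})$, with $k\ge1$, \emph{admissible} if its entries sum to zero and no $k$ of them sum to zero. The game $H(s)$ has \emph{ordinary} players $1,\dots,2k$ and two captains. A coalition with both captains wins, and one with neither loses. A coalition with exactly one captain and ordinary part $C$ wins iff
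\[
|C|>k,\qquad\text{or}\qquad |C|=k\ \text{ and }\ s(C):=\sum_{j\in C}s_j>0 .
\]
Of any two complementary coalitions, exactly one wins.

\begin{lemma}\label{lhard}
Given an admissible $s$, computing any one of $ss_1$, $pb_1$, $hp_1$, $dp_1$ in $H(s)$ is \#P-hard.
\end{lemma}
\begin{proof}
It is \#P-complete to count the subsets of given positive integers $a_1,\dots,a_m$ that have a given sum $t$, see e.g.\ \cite{fh}. Put $B=1+\sum_i a_i$, and assume $1\le t<B$. Let $k=m+2$ and $\tau=t+B\sum_{i=1}^m4^i$. Give the players $3,\dots,2k$ the following numbers $r_j$: the pair $4^iB+a_i$ and $4^iB$ for each $i\le m$, and two copies of $\tau+1$.

A set $T$ of these players has $r(T)=\tau$ iff it consists of one player from each pair and the selected $a_i$ sum to $t$. So the desired count is $F(\tau)-F(\tau+1)$, where
\[
F(y)=\big|\{T\subseteq\{3,\dots,2k\}:\ |T|=k-2,\ r(T)\ge y\}\big| .
\]

Fix $y\in\{\tau,\tau+1\}$. Put $R=\sum_{j\ge3}r_j$, $r_1=R$ and $r_2=1-2y$. The total $R'=2R-2y+1$ of all the $r_j$ is odd. Let $s_j=2kr_j-R'$. For a $k$-set $C$ we have $s(C)=k(2r(C)-R')\ne0$, so $s$ is admissible. Every $k$-set containing $1$ but not $2$ has $s(C)>0$. A $k$-set $\{1,2\}\cup T$ has $s(C)>0$ iff $r(T)\ge y$. Hence the number of $k$-sets $C\ni1$ with $s(C)>0$ is
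\[
A=\binom{2k-2}{k-1}+F(y).
\]

Player $1$ is decisive only in coalitions with exactly one captain. Their ordinary parts $C\ni1$ are of two kinds.

If $|C|=k$ and $s(C)>0$, the coalition is an MWC. There are $2A$ such coalitions.

If $|C|=k+1$ and $s(C\setminus\{1\})<0$, complementation shows that there are again $2A$ coalitions. None is minimal, because $C$ has a $k$-subset containing $1$ but not $2$.

With $n=2k+2$ we obtain
\[
ss_1=\frac{4A\,k!\,(k+1)!}{n!},\qquad pb_1=\frac{4A}{2^{n-1}},\qquad hp_1=2A,\qquad dp_1=\frac{2A}{k+1}.
\]
Each index therefore determines $F(y)$.\qed
\end{proof}

\subsection{Finding addition inside a rule}

We first find a part of $X$ on which $\oplus$ is smooth and locally invertible in each argument. It will be a set of least dimension that captures a positive proportion of the multiples of one state.

\begin{lemma}\label{lgrid}
Let the rule be semialgebraic and of additive type. There are constants $e\ge1$, $D$ and $\delta>0$ such that, for infinitely many integers $L$, the following objects exist:
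\begin{itemize}
\item a state $a$ for which $o,a,2a,\dots,L^2a$ are distinct;
\item open sets $U,V\subseteq\R^e$ and maps $\alpha:U\to X$ and $\beta:V\to X$, where $\beta$ is continuous and has complexity at most $D$;
\item a connected open set $Z\subseteq U\times U$ and a semialgebraic $C^2$ map $\sigma:Z\to V$.
\end{itemize}
They have these properties:

(a) $\alpha(x)\oplus\alpha(y)=\beta(\sigma(x,y))$ for all $(x,y)\in Z$;

(b) the matrices $\partial\sigma/\partial x$ and $\partial\sigma/\partial y$ are invertible everywhere on $Z$;

(c) $\beta(\sigma(Z))$ contains $m_1a$ and $m_2a$ for some positive integers $m_1,m_2$ with $m_1+\delta L\le m_2\le DL$.
\end{lemma}
\begin{proof}
For each $L$ fix $a=a_L$ with $L^2a\ne(L^2+1)a$. Then $o,a,\dots,L^2a$ are distinct. Indeed, $ia=ja$ with $i<j\le L^2$ would give $ia=(i+1)a$ by Lemma \ref{lred}, and hence $L^2a=(L^2+1)a$.

\emph{Step 1: the dimension.} Let $e$ be the least nonnegative integer with the following property. For some constant $D_0$ and infinitely many $L$, there is a set $Y\subseteq X$, of dimension at most $e$ and complexity at most $D_0$, that contains $ma_L$ for at least $L/D_0$ integers $m\in[1,D_0L]$. The choice $Y=X$ shows that $e$ exists. Moreover $e\ge1$, since a finite set of bounded complexity has bounded size.

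From now on $L$ is a large one of these infinitely many integers. The word ``bounded'' and all implicit constants are independent of $L$. The minimality of $e$ says:
\begin{itemize}
\item[($\dagger$)] a subset of $X$ of bounded complexity that contains $ma$ for $\Omega(L)$ positive integers $m=O(L)$ has dimension at least $e$.
\end{itemize}
By (F2) and ($\dagger$), we may assume that $Y$ is a cell of dimension $e$ and that $A=\{m\in[1,D_0L]:ma\in Y\}$ has size $\Omega(L)$.

\emph{Step 2: a cell containing many sums.} By the Cauchy-Schwarz inequality, the equation $m+m'=l+l'$ has at least $|A|^4/(2D_0L)$ solutions in $A$. So for some $l\in A$ there are $\Omega(L^2)$ pairs $(m,m')\in A^2$ with $m+m'-l\in A$. For these pairs, $(m+m')a$ lies in $\{y\oplus la:y\in Y\}$. This set has bounded complexity and dimension at most $e$. One of its cells, say $Y'$, accounts for $\Omega(L^2)$ of the pairs. These pairs have $\Omega(L)$ different sums, so $\dim Y'=e$ by ($\dagger$).

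Let $\alpha:U\to Y$ and $\beta:V\to Y'$ be the inverses of the projections in (F2). Define
\[
\sigma(x,y)=\beta^{-1}\big(\alpha(x)\oplus\alpha(y)\big)
\]
wherever $\alpha(x)\oplus\alpha(y)\in Y'$. Put $x_m=\alpha^{-1}(ma)$ for $m\in A$. The domain of $\sigma$ contains $\Omega(L^2)$ points of the grid $\{(x_m,x_{m'}):m,m'\in A\}$.

\emph{Step 3: a regular cell.} Take a cylindrical decomposition of $\R^{2e}$ compatible with the domain of $\sigma$, with the set of points near which $\sigma$ is $C^2$, and with the subsets of the latter on which $\det\partial\sigma/\partial x$ or $\det\partial\sigma/\partial y$ vanishes. By (F1) and (F2), the cells are bounded in number and complexity. So some cell $Z$ in the domain contains $\Omega(L^2)$ grid points. It meets $\Omega(L)$ rows of the grid, and it contains $\Omega(L)$ points of some row and $\Omega(L)$ points of some column.

Apply ($\dagger$), through $\alpha$, to the projection of $Z$ on the first factor and to the fibre containing that row. Both have dimension $e$. Thus $Z$ has dimension $2e$ and is open, and by (F3) the map $\sigma$ is $C^2$ on $Z$.

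Suppose that $\det\partial\sigma/\partial y$ vanishes at a point of $Z$, and hence on all of $Z$. By Sard's theorem, $\sigma$ maps the fibre just considered onto a set of dimension less than $e$. The image of this set under $\beta$ contains $(m+m')a$ for one $m$ and $\Omega(L)$ values of $m'$. This contradicts ($\dagger$). The column excludes $\det\partial\sigma/\partial x=0$ in the same way.

This proves (a) and (b). Finally, $\beta(\sigma(Z))$ contains $ma$ for $\Omega(L)$ integers $m\in[1,2D_0L]$. The smallest and the largest of them give (c).\qed
\end{proof}

Let $\B$ be the closed Euclidean unit ball of $\R^e$, and let $u^1$ denote the first coordinate of $u$.

\begin{definition}
A \emph{chart} is a continuous semialgebraic map $g:\B\to X$ with the following properties.
\begin{itemize}
\item[(C1)] If $|u|+|v|\le1/2$, there is $u'\in\B$ with $|u'-u-v|\le|u||v|$ and
$g(u)\oplus g(v)=g(u')\oplus g(0)$.
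\item[(C2)] $g(u)\preceq2g(0)$ for all $u\in\B$.
\end{itemize}
A pair $(c,\theta)\in X\times\R$ \emph{splits} the chart if, for all $u\in\B$,
\[
u^1>|u|^2\ \Rightarrow\ q(c\oplus g(u))\ge\theta,\qquad
u^1<-|u|^2\ \Rightarrow\ q(c\oplus g(u))<\theta .
\]
\end{definition}

\begin{lemma}\label{lchart}
Let the rule be semialgebraic and of additive type. There is a constant $D'$ such that for every integer $\kappa\ge1$ there are a chart $g$ of complexity at most $D'$, a state $z$ and a number $\theta$ for which $(z\oplus\kappa g(0),\theta)$ splits $g$.
\end{lemma}
\begin{proof}
Surplus copies of $g(0)$ can be absorbed into $z$, so we may assume $\kappa>2D/\delta$. Apply Lemma \ref{lgrid} with some $L\ge\kappa D$. The set $W=\sigma(Z)$ is connected, and it is open by (b).

\emph{Step 1: a local addition at each point of $W$.} Fix $w=\sigma(x_0,y_0)\in W$, and put $g_w(u)=\beta(w+u)$. By (b), there are $C^2$ maps $\xi,\eta$ near $0$ with $\xi(0)=x_0$, $\eta(0)=y_0$ and
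\[
\sigma(\xi(u),y_0)=w+u,\qquad\sigma(x_0,\eta(v))=w+v .
\]
Put $u*v=\sigma(\xi(u),\eta(v))-w$. Regrouping four summands and using (a), we get
\begin{equation}\label{trade}
g_w(u)\oplus g_w(v)=\alpha(\xi(u))\oplus\alpha(y_0)\oplus\alpha(x_0)\oplus\alpha(\eta(v))=g_w(u*v)\oplus g_w(0).
\end{equation}
The map $u*v-u-v$ is $C^2$ and vanishes when $u=0$ or $v=0$. Hence, near the origin,
\begin{equation}\label{second}
|u*v-u-v|\le M|u||v|
\end{equation}
for some $M$. By the implicit function theorem, each small $u$ has a small $v$ with $u*v=0$. So (\ref{trade}) gives
\begin{equation}\label{below}
g_w(u)\preceq2g_w(0)\qquad\text{for small }u .
\end{equation}

Let $P(u)=u*(u*(\cdots*u))$, with $\kappa+1$ factors. This is a $C^2$ map near $0$, with $P(0)=0$ and derivative $\kappa+1$ times the identity at $0$. By (\ref{trade}),
\begin{equation}\label{power}
(\kappa+1)g_w(u)=\kappa g_w(0)\oplus g_w(P(u)).
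\end{equation}
Together with (\ref{below}), this shows that for all $w'$ near $w$,
\begin{equation}\label{sandwich}
\kappa\beta(w)\ \preceq\ (\kappa+1)\beta(w')\ \preceq\ (\kappa+2)\beta(w).
\end{equation}

\emph{Step 2: a threshold that divides $W$.} By (c) and the choice of $\kappa$ and $L$, we have $(\kappa+2)m_1<\kappa m_2\le L^2$. The states $(\kappa+2)m_1a\preceq\kappa m_2a$ are therefore different. As the rule is reduced, there is $z$ with
\[
q\big(z\oplus(\kappa+2)m_1a\big)<q(z\oplus\kappa m_2a)=:\theta .
\]
Consider the semialgebraic set
\[
S=\{w\in W:\ q(z\oplus(\kappa+1)\beta(w))\ge\theta\}.
\]
Apply (\ref{sandwich}) at points of $W$ that $\beta$ sends to $m_2a$ and to $m_1a$. It shows that the interior $S_1$ of $S$ and the interior $S_2$ of $W\setminus S$ are both nonempty.

Let $F=W\setminus(S_1\cup S_2)$ be the boundary of $S$ in $W$, and let $\Gamma=W\cap\overline{S_1}\cap\overline{S_2}\subseteq F$. Since $S_1\cup S_2$ is dense in $W$, the set $W\setminus\Gamma$ is the disjoint union of the nonempty open sets $W\setminus\overline{S_1}$ and $W\setminus\overline{S_2}$. By (F3), $\Gamma$ has dimension $e-1$, and it has a point $w$ near which $F$ is a $C^2$ hypersurface. (For $e=1$, this means that $w$ is an isolated point of $F$.) Each of the two local sides of $F$ lies in $S_1$ or in $S_2$. Because $w\in\Gamma$, there is one side of each kind.

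\emph{Step 3: normalization.} Use Step 1 at this point $w$. The map $P$ is a local $C^2$ diffeomorphism. So by (\ref{power}), the function $u\mapsto q(z\oplus\kappa g_w(0)\oplus g_w(u))$ is, near $0$, at least $\theta$ on one side of a $C^2$ hypersurface through $0$ and less than $\theta$ on the other side. Choose an orthogonal map $O$ that sends the first unit vector to the unit normal pointing to the former side. After increasing $M$, for small $u$ the point $Ou$ lies on the former side if $u^1>M|u|^2$, and on the latter side if $u^1<-M|u|^2$.

Put $g(u)=\beta(w+\lambda Ou)$, where $0<\lambda<1/M$ is so small that all the local statements above apply. Then (C1) follows from (\ref{trade}) and (\ref{second}), (C2) follows from (\ref{below}), and $(z\oplus\kappa g(0),\theta)$ splits $g$. Finally, $g$ is the restriction to $\B$ of $\beta$ composed with an affine map. Its complexity is therefore bounded independently of $\kappa$.\qed
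\end{proof}

\subsection{Playing the hard games in a chart}

\begin{lemma}\label{lsum}
Let $g$ be a chart, and let $|u_0|+\dots+|u_r|\le\varrho\le1/4$. There is $u\in\B$ with
\[
g(u_0)\oplus\dots\oplus g(u_r)=g(u)\oplus r\,g(0),\qquad\Big|u-\sum_iu_i\Big|\le\varrho^2,\qquad|u|\le2\varrho .
\]
\end{lemma}
\begin{proof}
We may take $\varrho=\sum_i|u_i|$. The last inequality follows from the preceding one. We use induction on $r$, the case $r=0$ being trivial. Suppose a vector $v$ is appended, with $\varrho+|v|\le1/4$. Then $|u|+|v|\le1/2$, so (C1) applies to $u$ and $v$. The new error is at most $\varrho^2+2\varrho|v|\le(\varrho+|v|)^2$.\qed
\end{proof}

\begin{lemma}\label{lreal}
Let $s\in\mathbb{Z}^{2k}$ be admissible, let $\kappa\ge2k$, and let $(z\oplus\kappa g(0),\theta)$ split a chart $g$. Put
\[
\Lambda=\sum_j|s_j|,\qquad\varepsilon=\frac1{50\Lambda^2},\qquad\gamma(t)=g(\varepsilon t,0,\dots,0).
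\]
Give ordinary player $j$ the characteristic $\gamma(s_j)$, and give each captain $z\oplus(\kappa+1-k)\gamma(0)$. Then the majority game and the threshold game with threshold $\theta$ are both equal to $H(s)$.
\end{lemma}
\begin{proof}
Let $t_0,\dots,t_\kappa$ be integers with $\sum_i|t_i|\le3\Lambda$ and $\sum_it_i\ne0$. Apply Lemma \ref{lsum} with $\varrho=3\Lambda\varepsilon$, so that $5\varrho^2=0.9\,\varepsilon$. The resulting $u$ has $u^1$ of the same sign as $\sum_it_i$, and
\begin{equation}\label{margin}
|u^1|-|u|^2\ge\varepsilon-5\varrho^2=\varepsilon/10 .
\end{equation}
The splitting property now gives
\begin{equation}\label{test}
q\big(z\oplus\gamma(t_0)\oplus\dots\oplus\gamma(t_\kappa)\big)\ge\theta\iff\sum_it_i>0 .
\end{equation}

Count the summands of the form $\gamma(\cdot)$ in the state of a coalition. There are three cases.

(i) The coalition has one captain and a set $C$ of $k$ ordinary players. There are exactly $\kappa+1$ summands. By (\ref{test}), its strength reaches $\theta$ iff $s(C)>0$.

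(ii) The coalition has no captain, or one captain and fewer than $k$ ordinary players. There are at most $\kappa$ summands. Add $\gamma(-2\Lambda)$, enough copies of $\gamma(0)$, and $z$ if it is missing. This does not decrease the strength, and (\ref{test}) applies with a negative sum. So the strength is below $\theta$.

(iii) The coalition has two captains, or one captain and more than $k$ ordinary players. There are at least $\kappa+2$ summands, at least two of which are $\gamma(0)$. Keep one $z$ and exactly $\kappa+2$ summands, including these two. Replace the two by $\gamma(2\Lambda)$. By (C2) this does not increase the strength, and (\ref{test}) applies with a positive sum. So the strength is at least $\theta$.

Thus the threshold game is $H(s)$. Exactly one of any two complementary coalitions wins in $H(s)$, so the majority game is $H(s)$ too.\qed
\end{proof}

\subsection{Summary result}

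\begin{theorem}\label{t2}
Fix a semialgebraic rule. The following holds for majority games and for threshold games, with real algebraic inputs.

(a) If the rule is of complementary type, the list of MWCs and the four power indices of all players can be computed in polynomial time.

(b) If the rule is of additive type, computing any one of the four indices is \#P-hard. If moreover $X=\R_+^d$ and $\oplus$ and $q$ are continuous, this holds with rational inputs.
\end{theorem}
\begin{proof}
Part (a) is Lemma \ref{lalg} in Appendix \ref{aA}. For (b), Lemmas \ref{lchart} and \ref{lreal} give an instance whose game is $H(s)$, for every admissible $s$. Lemma \ref{lfind} in Appendix \ref{aB} computes such an instance in polynomial time, so Lemma \ref{lhard} applies. The statement about rational inputs follows from Lemma \ref{lround}.\qed
\end{proof}

Hence, unless all of \#P is computable in polynomial time, three properties of a semialgebraic rule are equivalent: clones stop mattering after a fixed number of them; the number of MWCs is polynomial; any one of the four indices is computable in polynomial time.

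\section{Applications}\label{s6}

Part (a) of each theorem remains true when the players are restricted to a subset of $X$. This lets us use auxiliary states.

\begin{corollary}
For every fixed $r$, majority games and threshold games have polynomially many MWCs, and all four indices are computable in polynomial time, in each of the following models.

(a) Players have skill vectors in $\R_+^r$. The strength of a coalition is a fixed nondecreasing semialgebraic function, defined over the integers, of their coordinatewise maximum. This includes C-WMMG and TC-WMMG.

(b) Players have skill vectors in $\R_+^r$. The strength of a coalition is the largest total skill in a matching of its members to the $r$ roles. This includes the sum of the $r$ best scores.
\end{corollary}
\begin{proof}
In (a), condition (\ref{clone}) holds with $h=1$.

For (b), let $X$ be the set of nondecreasing real functions $f$ on the subsets of $\{1,\dots,r\}$ with $f(\emptyset)=0$. Put
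\[
(f\oplus f')(T)=\max_{T'\subseteq T}\big(f(T')+f'(T\setminus T')\big),\qquad q(f)=f(\{1,\dots,r\}).
\]
This is a semialgebraic rule, whose neutral element is the zero function. Represent a player by the function that sends a nonempty $T$ to her best skill in $T$. Then $q(C)$ is the value of the best matching. A partition of $T$ has at most $r$ nonempty parts, so (\ref{clone}) holds with $h=r$.\qed
\end{proof}

The algebraic part of the next corollary belongs to the classical theory of \cite{ms}. We include a short proof.

\begin{corollary}
Consider a semialgebraic rule on $\R_+$ with $q(x)=x$ and continuous $\oplus$. Either $\oplus$ is the maximum, or each of the four indices is \#P-hard with rational inputs.
\end{corollary}
\begin{proof}
We have $x\oplus y\ge\max\{x,y\}$, and in particular $o=0$. Suppose the rule is of complementary type. The map $x\mapsto hx$ (the $h$-fold $\oplus$-sum) is continuous, fixes $0$ and is unbounded, so it is onto. Its values are idempotent by (\ref{clone}). Hence $x\oplus x=x$ for all $x$. If $x\le y$, continuity gives $u$ with $y=x\oplus u$, and then $x\oplus y=x\oplus x\oplus u=y$. So $\oplus$ is the maximum. In every other case, Theorem \ref{t2}(b) applies.\qed
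\end{proof}

\section{Concluding Remarks}\label{s7}

For semialgebraic rules, the contrast that Cao and Yang found between the sum and the maximum is a full classification. Several questions remain.

(a) The hardness result lets a player have any state as her characteristic, which is natural when a bloc can act as one player. With restricted characteristics, a third behaviour appears. One person, one vote has exponentially many MWCs but trivial power indices. Is there a classification of rules together with a semialgebraic set of permitted characteristics?

(b) For each $h$, condition (\ref{clone}) can be tested by quantifier elimination. We do not know whether the type of a given rule is decidable.

(c) The constant $b$ comes from a counting argument, and we have not optimized the bound $(n+1)^{2b}$. It would be interesting to express the true exponent through the geometry of the rule.

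(d) Local monotonicity of the Holler-Packel and Deegan-Packel indices does not follow the dichotomy. By \cite{cy}, it holds for C-WMMG in dimension two and fails in dimension three. Which rules have it?

(e) We have only considered exact computation of power indices. The complexity of relative approximation, and that of the least core and the nucleolus, for general rules of additive type is left open.

\begin{thebibliography}{99}
\bibitem{adhms} M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik-Chervonenkis density in some theories without the independence property, II. arXiv:1109.5437.
\bibitem{ban} J.F. Banzhaf. Weighted voting doesn't work: a mathematical analysis. Rutgers Law Review 19 (1965) 317--343.
\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy. Algorithms in Real Algebraic Geometry, 2nd edition. Springer, 2006.
\bibitem{bkmw} S. Bhagat, A. Kim, S. Muthukrishnan, U. Weinsberg. The Shapley value in knapsack budgeted games. arXiv:1409.5200.
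\bibitem{bcr} J. Bochnak, M. Coste, M.-F. Roy. Real Algebraic Geometry. Springer, 1998.
\bibitem{cc} S. Cabello, T.M. Chan. Computing Shapley values in the plane. arXiv:1804.03894.
\bibitem{cy} Z. Cao, X. Yang. Complementary cooperation, minimal winning coalitions, and power indices. arXiv:0904.2060.
\bibitem{dp} J. Deegan, E.W. Packel. A new index of power for simple $n$-person games. International Journal of Game Theory 7 (1978) 113--123.
\bibitem{dpa} X. Deng, C.H. Papadimitriou. On the complexity of cooperative solution concepts. Mathematics of Operations Research 19 (1994) 257--266.
\bibitem{vdd} L. van den Dries. Tame Topology and O-minimal Structures. Cambridge University Press, 1998.
\bibitem{es} G. Elekes, E. Szab\'o. How to find groups? (And how to use them in Erd\H{o}s geometry?) Combinatorica 32 (2012) 537--571.
\bibitem{fh} P. Faliszewski, L. Hemaspaandra. The complexity of power-index comparison. Theoretical Computer Science 410 (2009) 101--107.
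\bibitem{hp} M.J. Holler, E.W. Packel. Power, luck and the right index. Zeitschrift f\"ur National\"okonomie 43 (1983) 21--29.
\bibitem{ls} T. Lee, M. Santha. The quantum query complexity of the semigroup product problem. arXiv:2609.39974.
\bibitem{mag} E. Magalh\~aes. On definably compact semigroups in o-minimal structures. arXiv:2507.19162.
\bibitem{mm} T. Matsui, Y. Matsui. A survey of algorithms for calculating power indices of weighted majority games. Journal of the Operations Research Society of Japan 43 (2000) 71--86.
\bibitem{ms} P.S. Mostert, A.L. Shields. On the structure of semigroups on a compact manifold with boundary. Annals of Mathematics 65 (1957) 117--143.
\bibitem{pen} L.S. Penrose. The elementary statistics of majority voting. Journal of the Royal Statistical Society 109 (1946) 53--57.
\bibitem{pk} K. Prasad, J.S. Kelly. NP-completeness of some problems concerning voting games. International Journal of Game Theory 19 (1990) 1--9.
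\bibitem{ss} L.S. Shapley, M. Shubik. A method for evaluating the distribution of power in a committee system. American Political Science Review 48 (1954) 787--792.
\bibitem{sp} H. Spink. Multiplicative structures and random walks in o-minimal groups. arXiv:2206.08276.
\bibitem{sk} C. Standke, B. Kimelfeld. Tractability frontiers of the Shapley value for aggregate conjunctive queries. arXiv:2509.13565.
\bibitem{tz} A.D. Taylor, W.S. Zwicker. Simple Games. Princeton University Press, 1999.
\end{thebibliography}

\appendix

\section{Computing MWCs and Power Indices}\label{aA}

\begin{lemma}\label{lalg}
For a fixed semialgebraic rule of complementary type, the MWCs and the four indices can be computed in polynomial time.
\end{lemma}
\begin{proof}
By Lemma \ref{lbreadth}, the set $\mathcal S$ of states of coalitions has at most $(n+1)^b$ elements. We represent each of them by a set of at most $b$ players. Deciding whether two such sets have the same state, comparing their strengths with each other or with $\theta$, and deciding whether $p(K)\oplus p_j=p(K')$ are fixed semialgebraic tests on boundedly many input numbers. By (F5), all the answers can be tabulated in polynomial time. The state of any coalition is then found by inserting its members one at a time.

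\emph{MWCs, $hp$ and $dp$.} Generate the candidates of Lemma \ref{lmwc} from all sets $K,K'$ of size at most $b$. Keep those that win and in which every member is decisive, and remove repetitions. This gives the list of MWCs, and hence $hp$ and $dp$.

\emph{$ss$ and $pb$.} Fix a player $i$ and process the others one at a time. For every integer $r\le n$ and all $x,y\in\mathcal S$, maintain the number of splits of the processed players into $(C,C')$ with $|C|=r$, $p(C)=x$ and $p(C')=y$. Processing player $j$ sends the count at $(r,x,y)$ to both $(r+1,x\oplus p_j,y)$ and $(r,x,y\oplus p_j)$. There are polynomially many counts, each of at most $n$ bits.

At the end, $i$ is decisive in $C\cup\{i\}$ in the majority game iff $q(x\oplus p_i)>q(y)$ and $q(x)\le q(y\oplus p_i)$. In a threshold game the condition is $q(x)<\theta\le q(x\oplus p_i)$. So we obtain the number of members of $\mathcal{WC}(i)$ of each size, and hence $ss_i$ and $pb_i$.\qed
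\end{proof}

\section{Computing the Hard Instances}\label{aB}

Lemma \ref{lchart} is an existence statement. It becomes an algorithm for two reasons: its charts have bounded complexity, and $\kappa g(0)$ can be described by $O(\log\kappa)$ doublings.

\begin{lemma}\label{lfind}
Fix a semialgebraic rule of additive type. Given an admissible $s$, an instance as in Lemma \ref{lreal} can be computed in polynomial time.
\end{lemma}
\begin{proof}
All subsets of $\R^e\times\R^d$ of complexity at most $D'$ belong to one semialgebraic family $(G_\pi)$ defined over the integers. The parameter $\pi$ lists the coefficients of the polynomials and selects one of finitely many Boolean combinations. Let $\Sigma$ be the set of triples $(\pi,c,\theta)$ such that $G_\pi$ is the graph of a chart $g_\pi$ that is split by $(c,\theta)$. This is a first-order condition. So $\Sigma$ is a semialgebraic set, defined over the integers, that depends only on the rule.

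Let $\kappa=2^\ell$ be the least power of two that is at least $2k$. Consider the system
\[
(\pi,c,\theta)\in\Sigma,\qquad y_0=g_\pi(0),\qquad y_{i+1}=y_i\oplus y_i\quad(0\le i<\ell),\qquad c=z\oplus y_\ell .
\]
Append at most $\ell+1$ further additions, with new variables, that produce $z\oplus(\kappa+1-k)y_0$ from the binary expansion of $\kappa+1-k$. The system has a solution by Lemma \ref{lchart}, and every solution satisfies the hypothesis of Lemma \ref{lreal}.

The system consists of $O(\ell)$ conditions taken from a fixed finite list. With boundedly many extra variables, each condition becomes the vanishing of one fixed integer polynomial. To see this, write $f>0$ as $fv^2-1=0$, conjunctions as sums of squares, and disjunctions as products. The sum of the squares of the resulting $O(\ell)$ polynomials has bounded degree and $O(\ell)$ variables. By (F6), a solution is found in time $2^{O(\ell)}=k^{O(1)}$.

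The solution contains $\theta$ and the characteristic of the captains. The characteristic of an ordinary player is $g_\pi(\varepsilon s_j,0,\dots,0)$. This is the value of a fixed semialgebraic map at a point of polynomial length, so (F5) computes it.\qed
\end{proof}

\begin{lemma}\label{lround}
Suppose in addition that the original rule has $X=\R_+^d$ and that its $\oplus$ and $q$ are continuous. Then an instance with game $H(s)$, rational characteristics and a rational threshold can be computed in polynomial time.
\end{lemma}
\begin{proof}
Start from the instance of Lemma \ref{lfind}. By Lemma \ref{lred}, it is also an instance of the original rule, with the same strengths. Put
\[
\mu=\theta-\max\{q(c\oplus g(u)):\ u\in\B,\ u^1+|u|^2\le-\varepsilon/10\}.
\]
The maximum exists by compactness, and $\mu>0$ because $(c,\theta)$ splits $g$. By (F1) and (F5), $\mu$ is computable in polynomial time, so $\log(1/\mu)$ is polynomially bounded from above. Winning coalitions have strength at least $\theta$. By (\ref{margin}) and the proof of Lemma \ref{lreal}, losing coalitions have strength at most $\theta-\mu$.

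We use the maximum norm. There is an integer $E\ge2$ with the following property for all $T\ge2$. On arguments of norm at most $T$, the values of $\oplus$ have norm at most $T^E$, and changing the arguments by at most $T^{-E}$ changes $\oplus$ and $q$ by at most $1/T$. Indeed, compactness gives a finite norm bound and a positive tolerance for each $T$. The best such bounds (with the tolerance capped at $1$) are monotone semialgebraic functions of $T$, and a semialgebraic function of one variable grows at most polynomially \cite{bcr}.

Evaluate the state of a coalition along a binary tree of depth $\ell'=\lceil\log_2n\rceil$, padded with copies of $o$. Let $T_0\ge2$ exceed the norms of $o$ and of all characteristics by at least $1$, and put $T=\max\{T_0^{E^{\ell'}},8/\mu\}$. Round each characteristic upwards to a rational vector, with error at most $T^{-E^{\ell'+1}}$. All states in the tree have norm at most $T$, both before and after rounding. By induction, the error at height $i$ is at most $T^{-E^{\ell'+1-i}}$. So every strength changes by at most $1/T\le\mu/8$.

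The majority game is therefore unchanged. So is the threshold game, if we use a rational threshold within $\mu/4$ of $\theta-\mu/2$. Since $E^{\ell'}=n^{O(1)}$, polynomially many digits suffice.\qed
\end{proof}

\end{document}
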